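\documentclass[final,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Short proofs of posterior propriety and prior asymptotics for the
Jeffreys prior of seismic fragility curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A seismic fragility curve gives the probability that a structure fails under a
ground motion of given intensity. When the log-normal model of this curve is
fitted to binary data with an improper prior, one must check that the posterior
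is proper. Van Biesbroeck, Gauchy, Feau and Garnier found the decay rates of the
Jeffreys prior of this model. They concluded that, for non-degenerate samples,
its posterior is proper and vanishes at the boundary of the parameter domain,
whereas the prior of Straub and Der Kiureghian gives an improper posterior. This
paper gives a simpler, self-contained proof of these results. Propriety is
obtained by multiplying two elementary bounds. It needs no asymptotics of the
prior, and holds whenever the logarithm of the intensity measure has a bounded
density and a finite variance. For a log-normal intensity measure, completing
one square gives an exact factorization of the prior, from which all its decay
rates are read off with their constants.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Seismic risk studies describe the vulnerability of a structure by its fragility
curve: the probability of failure as a function of an intensity measure (IM) of
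the ground motion \cite{Kennedy1980}. When each observation records only whether
the structure failed, the curve is usually taken to be log-normal, with median
$\alpha$ and log standard deviation $\beta$. These parameters can be estimated
by maximum likelihood \cite{Shinozuka2000} or by Bayesian methods, as in the work
of Straub and Der Kiureghian \cite{Straub2008}. The non-informative priors used
for this purpose are often improper, and posterior sampling is then meaningful
only if the likelihood is integrable against the prior.

Van Biesbroeck, Gauchy, Feau and Garnier \cite{VB2024} studied this question for
the Jeffreys prior $J$, with a log-normal IM. They computed equivalents of $J$
as $\beta\to0$, as $\beta\to\infty$ and as $|\log\alpha|\to\infty$, and compared
them with the decay of the likelihood. Each of the three limits has its own
change of variables and its own dominating function, obtained from inequalities
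of Chu and of Komatsu. The last limit also needs multi-term expansions of three
integrals, because the two leading orders of the Fisher determinant cancel. The
rates are used again in \cite{VB2026} to build constrained priors. We know of no
other proof of these results.

Related questions are classical in binary regression. The overlap of the two
response classes governs the existence of the maximum likelihood estimator
\cite{Albert1984} and the propriety of the posterior under flat or bounded priors
\cite{ChenShao2001,Speckman2009}. Posterior tails in the absence of overlap are
studied in \cite{Karakus2026}. The Jeffreys prior of a fixed design is treated in
\cite{Ibrahim1991,Chen2008}. That prior is proper, unlike $J$, for which the
information is averaged over a continuous distribution of the IM.

In this paper, we prove the results of \cite{VB2024} by two short and independent
arguments. The first gives propriety. For a non-degenerate sample with likelihood
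$\ell_k$, we show that
\[
 \alpha J(\alpha,\beta)\le C\min(\beta^{-1},\beta^{-3})
 \qquad\text{and}\qquad
 \int_0^\infty\ell_k(\alpha,\beta)\,\frac{d\alpha}{\alpha}\le\beta ,
\]
and the product of the right-hand sides is integrable in $\beta$. The second
argument gives the rates. The Fisher determinant is a multiple of a weighted
variance, so it can be centered exactly before any limit is taken. This removes
the cancellation and yields one formula for all three limits.

The tools are standard: Mills' inequality, the shift invariance of a variance,
and the product formula for Gaussian densities. The idea of drawing integrability
from a few overlapping observations comes from the binary regression literature
cited above, although no result of that literature is used. The arguments for
impropriety, which are already short, are those of \cite{VB2024}.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:jeffreys}
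calculates the prior. The results are stated and discussed in
Section~\ref{sec:results}, and Section~\ref{sec:conclusion} concludes. The proofs
are in \ref{app:proofs}, and \ref{app:SK} covers the original model of Straub and
Der Kiureghian.

\section{Bayesian model for log-normal fragility curves with binary data}
\label{sec:model}

Let $\Phi$ and $\varphi$ be the distribution function and the density of a
standard Gaussian variable $\xi$. The IM is a positive random variable $A$ with
density $p$. Given $A=a$, the structure fails with probability
$\Phi(\beta^{-1}\log(a/\alpha))$, where $\theta=(\alpha,\beta)\in(0,\infty)^2$.
We observe $k$ independent pairs $(a_i,z_i)$, with $z_i=1$ for a failure and
$z_i=0$ otherwise. The likelihood is
\begin{equation}\label{eq:lik}
 \ell_k(\theta)=\prod_{i=1}^k\Phi\big((2z_i-1)\gamma_i\big),
 \qquad \gamma_i=\frac1\beta\log\frac{a_i}{\alpha}.
\end{equation}
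The posterior of a prior $\pi$ is proportional to $\ell_k\pi$, and it is proper
if $\iint\ell_k\pi\,d\alpha\,d\beta<\infty$.

Let $a_F$ be the smallest IM at which a failure was observed ($\infty$ if there
is none), and $a_S$ the largest IM at which the structure survived ($0$ if there
is none). The sample is \emph{degenerate} if $a_S<a_F$. This is exactly the union
of the three cases set apart in \cite[Appendix~A.4]{VB2024}: no failure, only
failures, or all failures strictly above all non-failures.

The hypothesis made in \cite{VB2024} is the first one below. It implies the
second, which will suffice for propriety.

\begin{assu}\label{as:gauss}
$\log A\sim\cN(\mu,\sigma^2)$, with $\mu\in\RR$ and $\sigma>0$.
\end{assu}

\begin{assu}\label{as:weak}
$\log A$ has a density bounded by some $M<\infty$, a mean $\mu$ and a finite
variance $\sigma^2$.
\end{assu}

The Jeffreys prior will be compared with the prior of Straub and Der Kiureghian
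(SK),
\begin{equation}\label{eq:SK}
 \pi_{SK}(\theta)\propto\frac1{\alpha\beta}\,
 \varphi\Big(\frac{\log\alpha-\mu}{\sigma}\Big).
\end{equation}

\section{Calculating the Jeffreys prior}\label{sec:jeffreys}

The Jeffreys prior is $J=\sqrt{\det\cI}$, where $\cI$ is the Fisher information
of one observation. Set
\[
 \gamma=\frac1\beta\log\frac A\alpha,\qquad
 h=\frac{\varphi}{\Phi(1-\Phi)},\qquad w=\varphi h .
\]
A Bernoulli variable with parameter $P(\theta)$ has information
$\nabla P\,\nabla P^{\top}/(P(1-P))$. Here $P=\Phi(\gamma)$ and
$\nabla P=-\beta^{-1}\varphi(\gamma)(\alpha^{-1},\gamma)^{\top}$, so averaging
over $A$ gives
\[
 \cI(\theta)=\frac1{\beta^2}\,\EE\left[w(\gamma)
 \begin{pmatrix}\alpha^{-2}&\alpha^{-1}\gamma\\
 \alpha^{-1}\gamma&\gamma^2\end{pmatrix}\right].
\]
Therefore
\begin{equation}\label{eq:J}
 J(\theta)=\frac{D\big(w(\gamma),\gamma\big)}{\alpha\beta^2},
 \qquad\text{where}\quad
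 D(W,Y)=\Big(\EE[W]\,\EE[WY^2]-\EE[WY]^2\Big)^{1/2}.
\end{equation}

\section{Prior and posterior asymptotics}\label{sec:results}

\subsection{Likelihood bounds}

Let $N_i=1$ if $z_i=1$ and $a_i<\alpha$, or if $z_i=0$ and $a_i>\alpha$. Let
$N_i=0$ otherwise. Write $|\mathbf N|=\sum_iN_i$ and $|\mathbf z|=\sum_iz_i$.
Items (b) and (c) below are Proposition~1 of \cite{VB2024}.

\begin{prop}\label{prop:lik}
The likelihood has the following properties.
\begin{itemize}
\item[(a)] If the sample is not degenerate, then
$\int_0^\infty\ell_k(\theta)\,d\alpha/\alpha\le\beta$ for every $\beta>0$.
\item[(b)] For fixed $\alpha$, $\ell_k(\theta)\to2^{-k}$ as $\beta\to\infty$, and
$\ell_k(\theta)=O\big(\beta^{|\mathbf N|}e^{-\sum_iN_i\gamma_i^2/2}\big)$ as
$\beta\to0$.
\item[(c)] For fixed $\beta$,
\[
 \ell_k(\theta)\underset{\alpha\to0}{=}
 O\Big(|\log\alpha|^{|\mathbf z|-k}e^{-\sum_i(1-z_i)\gamma_i^2/2}\Big),
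 \qquad
 \ell_k(\theta)\underset{\alpha\to\infty}{=}
 O\Big((\log\alpha)^{-|\mathbf z|}e^{-\sum_iz_i\gamma_i^2/2}\Big).
\]
\end{itemize}
\end{prop}

\subsection{Prior bounds and asymptotics}

\begin{prop}\label{prop:bound}
Under Assumption~\ref{as:weak}, there is a constant $C$ such that
$\alpha J(\theta)\le C\min(\beta^{-1},\beta^{-3})$ for all $\theta$.
\end{prop}

For the factorization, we introduce the variables
\begin{equation}\label{eq:stuv}
 s=\sqrt{\sigma^2+\beta^2},\qquad t=\frac{\mu-\log\alpha}{s},\qquad
 u=\frac{\beta t}{s},\qquad v=\frac{\sigma}{s},
\end{equation}
and the function $H(u,v)=D\big(h(u+v\xi),\xi\big)$, defined on $\RR^2$. The three
equivalents below are Propositions~2, 3 and~4 of \cite{VB2024}, with explicit
constants.

\begin{prop}\label{prop:rates}
Under Assumption~\ref{as:gauss}, for all $\theta$,
\begin{equation}\label{eq:factor}
 J(\theta)=\frac{\sigma}{\alpha\beta s^2}\,\varphi(t)\,H(u,v).
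\end{equation}
The function $H$ is positive and continuous. With the other parameter held fixed,
\begin{align}
 J(\theta)&\underset{\beta\to0}{\sim}\frac{H(0,1)\,p(\alpha)}{\beta},
 \label{eq:b0}\\
 J(\theta)&\underset{\beta\to\infty}{\sim}\frac{2\sigma}{\pi\alpha\beta^3},
 \label{eq:binf}\\
 J(\theta)&\underset{|\log\alpha|\to\infty}{\sim}
 \frac{\sigma}{\sqrt{2\pi}\,(\sigma^2+\beta^2)^2}\,\frac{|\log\alpha|}{\alpha}
 \exp\Big(-\frac{(\log\alpha-\mu)^2}{2(\sigma^2+\beta^2)}\Big).
 \label{eq:alpha}
\end{align}
\end{prop}

\subsection{Propriety of the posteriors}

Both priors are of order $1/\beta$ as $\beta\to0$, so both are improper. The main
result concerns their posteriors.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{as:gauss} holds.
\begin{itemize}
\item[(i)] If the sample is not degenerate, the Jeffreys posterior is proper, and
\begin{equation}\label{eq:marginal}
 \int_0^\infty\ell_k(\theta)J(\theta)\,d\alpha\le C\min(1,\beta^{-2}).
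\end{equation}
This item needs only Assumption~\ref{as:weak}.
\item[(ii)] If the sample is degenerate, the Jeffreys posterior is improper. The
SK posterior is improper for every sample.
\item[(iii)] If $a_F<a_S$, then $\ell_kJ\to0$ when either parameter tends to $0$
or to $\infty$ with the other held fixed. If $a_F=a_S$, the same is true except
for the limit $\beta\to0$ at the single value $\alpha=a_F$.
\end{itemize}
\end{thm}

The tie $a_F=a_S$ has probability zero. The exception it causes is necessary,
since $\ell_k$ then has a positive limit while $J\to\infty$.

\subsection{Discussion}

The following remarks are not used in the proofs.

\paragraph{Joint integrability}
In \cite{VB2024}, propriety is inferred from limits in one parameter at a time.
Such limits do not by themselves control a double integral; for instance, the
right-hand side of \eqref{eq:binf} is not integrable in $\alpha$. The bound
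\eqref{eq:marginal} supplies this control.

Its order at infinity is exact. On the region $\beta\ge1$, $|t|\le1$, the
$\gamma_i$ and $(u,v)$ are bounded, so \eqref{eq:factor} gives
$\ell_kJ\ge c/(\alpha\beta s^2)$ for some $c>0$. In this region $\log\alpha$
ranges over an interval of length $2s$, so the integral in \eqref{eq:marginal} is
at least $2c/(\beta s)$. In particular, the posterior mean of $\beta$ is
infinite. The same lower bound shows that $\ell_kJ\to\infty$ as $\beta\to\infty$
along the curve $\alpha=e^{\mu-s}$. Vanishing at the boundary must therefore be
understood one parameter at a time, as it is in (iii) and in the propositions of
\cite{VB2024}.

\paragraph{The constant in \eqref{eq:alpha}}
Proposition~4 of \cite{VB2024} asserts only that a positive constant exists,
which \eqref{eq:alpha} confirms. The value printed at the end of its proof,
$2\sigma^3\beta^3/(\sqrt\pi\,s^7)$, differs from ours and should be corrected.
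Indeed, multiplying $\log\alpha$, $\mu$, $\sigma$ and $\beta$ by $\lambda>0$
preserves the law of $\gamma$, hence multiplies $\alpha J$ by $\lambda^{-2}$. The
constant must thus be homogeneous of degree $-3$.

\section{Conclusion}\label{sec:conclusion}

The properties of the Jeffreys prior of a log-normal fragility curve all come
from its expression \eqref{eq:J} as a weighted standard deviation. Two bounds on
this quantity, together with one overlapping pair of observations, prove that the
posterior is proper. This does not require a log-normal IM, which is useful
because the distribution of the IM is estimated in practice. When the IM is
log-normal, the identity \eqref{eq:factor} gives all the decay rates. It also
explains the resemblance, observed in \cite{VB2024}, between the prior in
$\alpha$ and a log-normal density with log-variance $\sigma^2+\beta^2$: that
density is an exact factor of $J$.

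\appendix

\section{Proofs}\label{app:proofs}

We use Mills' inequality \cite[Section~VII.1]{Feller1968},
\begin{equation}\label{eq:mills}
 (y^{-1}-y^{-3})\,\varphi(y)\le\Phi(-y)\le y^{-1}\varphi(y),\qquad y>0,
\end{equation}
which follows by integrating
$(1-3x^{-4})\varphi(x)\le\varphi(x)\le(1+x^{-2})\varphi(x)$ over $(y,\infty)$.
Since $h$ is even, positive and continuous, it gives, for some constant $K$,
\begin{equation}\label{eq:h}
 h(y)\underset{|y|\to\infty}{\sim}|y|
 \qquad\text{and}\qquad 0<h(y)\le K(1+|y|)\quad\text{for all }y.
\end{equation}
In particular $w=\varphi h$ is bounded and $\int(1+y^2)w(y)\,dy<\infty$.

\begin{lem}\label{lem:D}
Let $W>0$ and let $Y$ be a non-constant random variable with
$\EE[W(1+Y^2)]<\infty$. Then
\[
 0<D(W,Y)^2\le\EE[W]\,\EE[WY^2]
 \qquad\text{and}\qquad
 D(W,b+cY)=c\,D(W,Y)\quad(b\in\RR,\ c>0).
\]
\end{lem}

\begin{proof}
$D(W,Y)$ is $\EE[W]$ times the standard deviation of $Y$ under the probability
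$W\,d\PP/\EE[W]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lik}}

Each factor of \eqref{eq:lik} is at most $1$, so dropping factors gives an upper
bound.

For (a), keep one failure at $a_F$ and one non-failure at $a_S\ge a_F$. With
$y=\beta^{-1}\log(a_F/\alpha)$, this gives
$\ell_k\le\Phi(y)\Phi(-y)\le\Phi(-|y|)$. Hence
\[
 \int_0^\infty\ell_k(\theta)\,\frac{d\alpha}{\alpha}
 \le\beta\int_\RR\Phi(-|y|)\,dy=\beta\,\EE|\xi|\le\beta .
\]

For (b) and (c), each factor tends to $1/2$ as $\beta\to\infty$. The factors with
$N_i=1$ equal $\Phi(-|\gamma_i|)$, so
$\ell_k\le\prod_{i:N_i=1}\varphi(\gamma_i)/|\gamma_i|$ by \eqref{eq:mills}. This
gives the three $O$-bounds, since $N_i=1-z_i$ for small $\alpha$ and $N_i=z_i$
for large $\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:bound}}

The density of $\gamma$ is at most $\beta M$, so Lemma~\ref{lem:D} gives
\[
 D\big(w(\gamma),\gamma\big)^2\le\EE[w(\gamma)]\,\EE[\gamma^2w(\gamma)]
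 \le\beta^2M^2\int_\RR w(y)\,dy\int_\RR y^2w(y)\,dy .
\]
The variance of $\gamma$ is $\sigma^2/\beta^2$, so the lemma also gives
\[
 D\big(w(\gamma),\gamma\big)^2=D\big(w(\gamma),\gamma-\EE\gamma\big)^2
 \le\|w\|_\infty^2\,\sigma^2/\beta^2 .
\]
Thus $D(w(\gamma),\gamma)\le C\min(\beta,\beta^{-1})$, and \eqref{eq:J} concludes
the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}

\paragraph{The factorization}
The density of $\gamma$ is
$g(y)=\frac\beta\sigma\varphi\big(\frac{\beta y-st}{\sigma}\big)$. Completing the
square gives
\[
 y^2+\Big(\frac{\beta y-st}{\sigma}\Big)^2=t^2+\Big(\frac{y-u}{v}\Big)^2,
 \qquad\text{so}\qquad
 \varphi(y)g(y)=\frac\beta s\,\varphi(t)\cdot
 \frac1v\,\varphi\Big(\frac{y-u}{v}\Big).
\]
The last factor is the density of $Y=u+v\xi$. Since $w=\varphi h$, we obtain
$\EE[\gamma^nw(\gamma)]=\frac\beta s\varphi(t)\,\EE[Y^nh(Y)]$ for $n=0,1,2$. By
Lemma~\ref{lem:D},
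\[
 D\big(w(\gamma),\gamma\big)
 =\frac\beta s\,\varphi(t)\,D\big(h(Y),u+v\xi\big)
 =\frac\beta s\,\varphi(t)\,v\,H(u,v).
\]
Together with \eqref{eq:J}, this is \eqref{eq:factor}.

\paragraph{The function $H$}
It is positive by Lemma~\ref{lem:D}, and continuous by \eqref{eq:h} and dominated
convergence. Also $H(0,0)=h(0)=4\varphi(0)$. For fixed $v$ and $|u|\to\infty$,
\eqref{eq:h} shows that $h(u+v\xi)/|u|$ tends to $1$, and that it is at most
$K(2+|v\xi|)$ when $|u|\ge1$. By dominated convergence again,
\[
 H(u,v)/|u|=D\big(h(u+v\xi)/|u|,\xi\big)\longrightarrow D(1,\xi)=1 .
\]

\paragraph{The three limits}
It remains to substitute in \eqref{eq:factor}.
\begin{itemize}
\item As $\beta\to0$, we have $s\to\sigma$, $(u,v)\to(0,1)$ and
$\varphi(t)/(\alpha s)\to p(\alpha)$. This gives \eqref{eq:b0}.
\item As $\beta\to\infty$, we have $s\sim\beta$ and $t,u,v\to0$. Since
$\varphi(0)H(0,0)=2/\pi$, this gives \eqref{eq:binf}.
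\item As $|\log\alpha|\to\infty$, $s$ and $v$ are fixed and
$H(u,v)\sim|u|\sim\beta|\log\alpha|/s^2$. This gives \eqref{eq:alpha}. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Multiplying the bounds of Propositions~\ref{prop:lik}(a)
and~\ref{prop:bound} gives \eqref{eq:marginal}. By Tonelli's theorem,
$\iint\ell_kJ\,d\alpha\,d\beta\le2C$.

(ii) If $a_S<\alpha<a_F$, every factor of $\ell_k$ tends to $1$ as $\beta\to0$.
By \eqref{eq:b0}, $\int\ell_kJ\,d\beta=\infty$ for all $\alpha$ in this interval.
For any sample and any $\alpha$, $\ell_k\to2^{-k}$ as $\beta\to\infty$, so
$\int\ell_k\pi_{SK}\,d\beta=\infty$ by \eqref{eq:SK}. In both cases the double
integral is infinite, by Tonelli's theorem.

(iii) As $\beta\to\infty$ or $|\log\alpha|\to\infty$, we have $\ell_kJ\le J\to0$
by \eqref{eq:binf} and \eqref{eq:alpha}. Now let $\beta\to0$. Outside the stated
exception, $\alpha>a_F$ or $\alpha<a_S$, so some $N_i$ equals $1$.
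Proposition~\ref{prop:lik}(b) and \eqref{eq:b0} then give
$\ell_kJ=O(e^{-c/\beta^2})$ for some $c>0$. \qed

\section{The SK posterior in its original model}\label{app:SK}

The model of \cite{Straub2008} has noisy IMs $\hat a_j$, with known log-variance
$\sigma_\varepsilon^2$, and a correlation $\rho$ between the components $i$ of a
site $j$. Its posterior is shown to be improper in \cite[Appendix~B]{VB2024},
with one earthquake per site. We recall the argument for completeness. The prior
is \eqref{eq:SK} times the uniform density of $\rho$ on $(0,1)$, and the
likelihood is
\[
 \prod_j\EE\Big[\prod_i\Phi\big((2z_{ij}-1)\Gamma_j\big)\Big],
 \qquad
 \Gamma_j=\frac{\log(\hat a_j/\alpha)+\xi\sqrt{\sigma_\varepsilon^2+\rho\beta^2}}
 {\beta\sqrt{1-\rho}} .
\]
For fixed $(\alpha,\rho)$ and $\beta\to\infty$, we have
$\Gamma_j\to\xi\sqrt{\rho/(1-\rho)}$. By bounded convergence, the likelihood has
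a positive limit. The unnormalized posterior is therefore equivalent to
$c(\alpha,\rho)/\beta$ with $c(\alpha,\rho)>0$, and it is improper by Tonelli's
theorem.

\end{document}
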